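# A Short Proof of Asymptotic Normality for Error-Contaminated Autoregressive Time Series

Claude

*Autonomous unpublished manuscript*

## Abstract

Autoregressive (AR) models fitted to error-prone data require corrected estimating equations. Zhang and Yi (2020) gave such equations for additive and multiplicative measurement error, with a theorem on consistency, asymptotic normality and the limiting covariance matrix. In this article, we give a short proof of that theorem which treats both error models at once. Shifting time indices turns the sample autocovariances into a single martingale, and the covariance matrix is read off from one increment. The only limit theorems used are the ergodic theorem and the martingale central limit theorem. The argument also corrects two of the covariance formulas printed for the multiplicative model.

**Keywords:** Autoregressive Model, Bartlett's Formula, Martingale, Measurement Error, Yule–Walker Equations.

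## 1 Introduction

A recorded time series is often only a surrogate for the quantity being modeled. The reported mortality rate of an epidemic, for instance, is distorted by undetected infections. Fitting an AR model directly to such data usually gives inconsistent estimates. One therefore needs a corrected estimator, together with its sampling distribution.

This problem has a long history. Walker (1960) and Chanda (1996) studied autoregressions observed with additive noise. Staudenmayer and Buonaccorsi (2005) corrected the Yule–Walker equations for additive, possibly heteroscedastic, errors. Dedecker et al. (2014) treated nonlinear autoregressions. Multiplicative noise is a form of the amplitude modulation of Parzen (1963), whose asymptotic theory was developed by Dunsmuir and Robinson (1981).

The closest work is Zhang and Yi (2020), referred to below as ZY. Their main result, Theorem 5, concerns corrected estimators for an AR($p$) model with drift under either type of error. Its covariance matrices are given in their Theorems 3 and 4. ZY derive these matrices in eight separate calculations, which rest on twenty-five preliminary identities and on the formula of Bartlett (1946). They give no separate argument for normality. We know of no other proof that covers both models.

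In this article, we replace those calculations by one observation: shifting the time index of a summand changes a sum only through its end terms. After suitable shifts, the centered sample mean and autocovariances become, up to negligible terms, averages of martingale differences. Each difference has two orthogonal parts, one from the latent series and one from the errors. This gives normality and all the covariance entries together, and Bartlett's formula is proved along the way.

The tools are classical. Martingale approximation is due to Gordin (1969), and martingale methods for serial covariances go back at least to Hannan and Heyde (1972). Step 1 of our proof, which concerns the error-free series, rederives the decomposition of Phillips and Solo (1992). Our contribution is to place the latent series and both kinds of error in one martingale, so that no long-run covariance involving the errors has to be computed.

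One qualification is needed. ZY define their matrix $Q_2$ as an asymptotic covariance matrix and then list its entries. Two of the four listed formulas are incorrect, and Theorem 5 is false if they are used. We give a counterexample and prove the theorem with the correct entries.

Section 2 fixes the notation. Section 3 gives the limit law of the surrogate autocovariances, Section 4 treats the corrected estimators, and Section 5 contains closing remarks. The conditions and proofs are in the Appendix.

## 2 Model Setup and Notation

### 2.1 Time Series Model

Let $\{X_t: t\in\mathbb Z\}$ be the stationary solution of

$$X_t=\phi_0+\sum_{j=1}^p\phi_jX_{t-j}+\epsilon_t, \tag{1}$$

where the $\epsilon_t$ are i.i.d. with mean zero and variance $\sigma_\epsilon^2>0$, and all roots of $z^p-\phi_1z^{p-1}-\dots-\phi_p$ lie in the open unit disc. Put $\mu=E(X_t)$ and $x_t=X_t-\mu$. Then

$$x_t=\sum_i\psi_i\epsilon_{t-i},\qquad \gamma_k:=E(x_tx_{t-k})=\sigma_\epsilon^2\sum_i\psi_i\psi_{i+k},$$

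where $\psi_i=0$ for $i<0$, $\psi_0=1$, and the $\psi_i$ decay geometrically (Brockwell and Davis 1991, Ch. 3). We write $\Psi=\sum_i\psi_i$.

### 2.2 Yule–Walker Equations

Let $\phi=(\phi_1,\dots,\phi_p)^\top$, $\gamma=(\gamma_1,\dots,\gamma_p)^\top$ and $g=(\gamma_0,\dots,\gamma_p)^\top$. The matrix $\Gamma=(\gamma_{j-k})_{j,k=1}^p$ is positive definite, and (1) gives

$$\phi=\Gamma^{-1}\gamma,\qquad \phi_0=\Big(1-\sum_{j=1}^p\phi_j\Big)\mu,\qquad \sigma_\epsilon^2=\gamma_0-2\phi^\top\gamma+\phi^\top\Gamma\phi. \tag{2}$$

If the $X_t$ were observed, one would insert in (2) the sample moments

$$\widehat\mu=\frac1T\sum_{t=1}^TX_t,\qquad \widehat\gamma_k=\frac1{T-k}\sum_{t=k+1}^T(X_t-\widehat\mu)(X_{t-k}-\widehat\mu).$$

## 3 Measurement Error and Its Impact

### 3.1 A Common Form for the Two Error Models

The data are surrogates $X_1^*,\dots,X_T^*$ following one of the models

$$X_t^*=\alpha_0+\alpha_1X_t+e_t,\qquad \alpha_1\neq0,\quad E(e_t)=0,\quad \operatorname{Var}(e_t)=\sigma_e^2, \tag{3}$$

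$$X_t^*=\beta_0u_tX_t,\qquad \beta_0>0,\quad E(u_t)=1,\quad \operatorname{Var}(u_t)=\sigma_u^2. \tag{4}$$

The errors are independent of one another and of $\{X_t\}$. We use the following notation for both models.

| Model | $\mu^*$ | $c$ | $s_t$ | $\xi_t$ | $\kappa$ |
|---|---|---|---|---|---|
| (3) | $\alpha_0+\alpha_1\mu$ | $\alpha_1$ | $1$ | $e_t/\alpha_1$ | $0$ |
| (4) | $\beta_0\mu$ | $\beta_0$ | $X_t$ | $u_t-1$ | $\sigma_u^2$ |

Let $w_t=s_t\xi_t$, $m_r=E(\xi_t^r)$ and $\tau=m_2E(s_0^2)$. In either model,

$$Y_t:=\frac{X_t^*-\mu^*}{c}=x_t+w_t,\qquad m_2s_t^2-\tau=\kappa\,(x_t^2-\gamma_0+2\mu x_t). \tag{5}$$

Thus $X_t^*$ has mean $\mu^*$ and autocovariances $\gamma_k^*=c^2(\gamma_k+\tau\delta_{k0})$, where $\delta$ is the Kronecker symbol. Put $g^*=(\gamma_0^*,\dots,\gamma_p^*)^\top$. Let $\widehat\mu^*$ and $\widehat g^*=(\widehat\gamma_0^*,\dots,\widehat\gamma_p^*)^\top$ be the sample moments of Section 2.2 computed from the $X_t^*$.

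### 3.2 Limit Law of the Surrogate Autocovariances

Define $z_k=x_k+x_{-k}$, $\eta=E(\epsilon_0^4)/\sigma_\epsilon^4$, $v_k=\Psi\gamma_kE(\epsilon_0^3)/\sigma_\epsilon^2$, and

$$q_{jk}=(\eta-3)\gamma_j\gamma_k+\sum_{i=-\infty}^{\infty}(\gamma_i\gamma_{i-j+k}+\gamma_{i+k}\gamma_{i-j}). \tag{6}$$

**Theorem 1.** *Assume Conditions (C1)–(C3) of Appendix A.1, and model (3) or (4). Then, as $T\to\infty$:*

*(1) The vector $\sqrt T(\widehat\mu^*-\mu^*,\ \widehat g^*-g^*)$ converges in distribution to a centered normal vector. In particular, $\widehat\mu^*\xrightarrow{p}\mu^*$ and $\widehat g^*\xrightarrow{p}g^*$.*

*(2) The limit law of $\sqrt T(\widehat g^*-g^*)$ has covariance matrix $Q=\lim T\operatorname{Var}(\widehat g^*)$. For $1\le j,k\le p$, its entries are*

$$
\begin{aligned}
c^{-4}Q_{jk}&=q_{jk}+m_2E(s_0^2z_jz_k)+\delta_{jk}m_2^2E(s_0^2s_k^2),\\
c^{-4}Q_{0k}&=(1+\kappa)q_{0k}+2\kappa\mu v_k+m_2E(s_0^2z_0z_k)+m_3E(s_0^3z_k),\\
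c^{-4}Q_{00}&=(1+\kappa)^2q_{00}+4\kappa(1+\kappa)\mu v_0+4\kappa^2\mu^2\sigma_\epsilon^2\Psi^2\\
&\qquad+m_2E(s_0^2z_0^2)+2m_3E(s_0^3z_0)+(m_4-m_2^2)E(s_0^4).
\end{aligned}\tag{7}
$$

The proof is in Appendix A.2. By continuity, the naive estimators, which insert $\widehat\mu^*$ and $\widehat g^*$ in (2), converge in probability to

$$\phi^*=(\Gamma+\tau I_p)^{-1}\gamma,\qquad \Big(1-\sum_j\phi_j^*\Big)\mu^*,\qquad c^2(\gamma_0+\tau-\gamma^\top\phi^*).$$

These are the limits in Theorems 3(2) and 4(2) of ZY.

### 3.3 The Additive and Multiplicative Cases

Under (3), $s_t=1$, $E(z_k)=0$ and $E(z_jz_k)=2(\gamma_{j-k}+\gamma_{j+k})$. Hence, for $0\le j,k\le p$,

$$Q_{jk}=\alpha_1^4q_{jk}+2\alpha_1^2\sigma_e^2(\gamma_{j-k}+\gamma_{j+k})+\begin{cases}E(e_0^4)-\sigma_e^4,&j=k=0,\\ \sigma_e^4,&j=k\ge1,\\0,&j\ne k.\end{cases}$$

This is the matrix $Q_1$ of ZY.

Under (4), the entries $Q_{00}$ and $Q_{0k}$ agree with those printed by ZY, as Appendix A.5 verifies. For $j,k\ge1$, (7) gives

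$$\beta_0^{-4}Q_{jk}=q_{jk}+\sigma_u^2\big\{E(x_0^2z_jz_k)+2\mu E(x_0z_jz_k)+2\mu^2(\gamma_{j-k}+\gamma_{j+k})\big\}+\delta_{jk}\sigma_u^4E(X_0^2X_k^2). \tag{8}$$

For $j\neq k$, the formula in ZY has $\mu$ where (8) has $2\mu$. Their formula for $j=k$ also differs from (8), and it fails in an elementary case. Take model (4) with i.i.d. errors, $p=1$, $\phi_1=0$ and $\mu=\sigma_\epsilon^2=\sigma_u^2=\beta_0=1$. The $X_t^*$ are then i.i.d. with variance 3, so $Q_{11}=3^2=9$. Formula (8) gives $1+4+4=9$, whereas the printed formula gives 7.

## 4 Correcting for Measurement Error Effects

### 4.1 Consistency and Asymptotic Normality

Let $\widetilde\mu$ and $\widetilde g=(\widetilde\gamma_0,\dots,\widetilde\gamma_p)^\top$ be functions of the surrogates such that

$$(\widetilde\mu,\widetilde\gamma_0,\dots,\widetilde\gamma_p)\ \text{ and }\ (\widehat\mu,\widehat\gamma_0,\dots,\widehat\gamma_p)\ \text{ have the same limit in probability.} \tag{9}$$

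Inserting them in (2) defines the estimators $\widetilde\phi$, $\widetilde\phi_0$ and $\widetilde\sigma_\epsilon^2$. The next result is Theorem 5 of ZY.

**Theorem 2.** *Assume (9). Then, as $T\to\infty$:*

*(1) $\widetilde\phi\xrightarrow{p}\phi$, $\widetilde\phi_0\xrightarrow{p}\phi_0$ and $\widetilde\sigma_\epsilon^2\xrightarrow{p}\sigma_\epsilon^2$.*

*(2) Assume also (C1)–(C3), and let $\widetilde\phi=f(\widehat g^*)$, where $f$ has derivative matrix $G$ at $g^*$. Under model (3) or (4), with $Q$ given by (7),*

$$\sqrt T(\widetilde\phi-\phi)\xrightarrow{d}N(0,GQG^\top).$$

The proof is in Appendix A.3. The representation $\widetilde\phi=f(\widehat g^*)$, with $f$ not depending on $T$, is what ZY presuppose in defining $G$.

For the explicit corrections, take $\widetilde\gamma_k=\widehat\gamma_k^*/c^2$ for $k\geq1$, together with

$$
\begin{aligned}
\widetilde\mu&=\frac{\widehat\mu^*-\alpha_0}{\alpha_1},&\widetilde\gamma_0&=\frac{\widehat\gamma_0^*-\sigma_e^2}{\alpha_1^2}&&\text{under (3)},\\
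\widetilde\mu&=\frac{\widehat\mu^*}{\beta_0},&\widetilde\gamma_0&=\frac{\widehat\gamma_0^*/\beta_0^2-\sigma_u^2\mu^2}{1+\sigma_u^2}&&\text{under (4)}.
\end{aligned}\tag{10}
$$

These are the choices of ZY, with misprints in the first $\widetilde\mu$ and the second $\widetilde\gamma_0$ repaired. They satisfy (9) by Theorem 1.

Define the $p\times(p+1)$ matrix $H$ by $(Hb)_k=b_k-\sum_{j=1}^p\phi_jb_{|k-j|}$ for $b=(b_0,\dots,b_p)^\top$. Since $Hg=0$,

$$\widetilde\phi-\phi=\widetilde\Gamma^{-1}H(\widetilde g-g). \tag{11}$$

For the corrections (10), therefore, $G=c^{-2}\Gamma^{-1}H\operatorname{diag}\{(1+\kappa)^{-1},1,\dots,1\}$. In the example of Section 3.3 we get $G=(0,1)$, so the limiting variance of $\sqrt T\,\widetilde\phi_1$ is 9 rather than 7.

### 4.2 Estimation with an Unknown Mean

Under (4), the correction (10) contains $\mu$, which in practice must be replaced by $\widetilde\mu$. The estimator then depends on $\widehat\mu^*$ and falls outside Theorem 2(2). The same martingale handles this case. Let $\Omega$ be the covariance matrix of $(R_0,\dots,R_p)^\top$, where

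$$R_0=\frac{2w_0(x_0-\kappa\mu)+s_0^2(\xi_0^2-m_2)}{1+\kappa},\qquad R_k=w_0(z_k+w_{-k})\quad(k\geq1).$$

**Theorem 3.** *Assume (C1)–(C3), and use the corrections (10) with $\widetilde\mu$ in place of $\mu$. Under model (3) or (4),*

$$\sqrt T(\widetilde\phi-\phi)\xrightarrow{d}N\big(0,\ \sigma_\epsilon^2\Gamma^{-1}+\Gamma^{-1}H\Omega H^\top\Gamma^{-1}\big).$$

The proof is in Appendix A.4; it is not needed for Theorem 2. The first term is the usual covariance matrix for error-free data. The second is positive semidefinite and measures the cost of the measurement error.

## 5 Discussion

The two error models differ only in the scale factor $s_t$. Given the latent series, the error part of each martingale difference is a combination of a few products of independent errors. This is why one short covariance calculation covers both models and all lags.

The proof of Theorem 1 uses model (1) only through the moving average representation and the bound $\sum_i i|\psi_i|<\infty$. It therefore applies unchanged to causal ARMA series. As in ZY, the parameters of the error model are treated as known. Their results on forecasting and their bootstrap procedure are not considered here.

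## A Appendix

### A.1 Regularity Conditions

- **(C1)** The i.i.d. innovations satisfy $E(\epsilon_0^4)<\infty$.
- **(C2)** The $\xi_t$ are independent of one another and of $\{X_t\}$. Their moments $m_2,m_3,m_4$ are finite and do not depend on $t$.
- **(C3)** The variables $(X_t^*)^4$ are uniformly integrable.

Conditions (C1) and (C2) are implicit in ZY. The first is the hypothesis of the version of Bartlett's formula that they quote, and the moments in the second appear as constants in their matrices.

Given (C1) and (C2), Condition (C3) holds whenever $\{X_t^*\}$ is strictly stationary. This is their Condition (R2), in the form used in their proof of Theorem 4. In particular, (C3) holds for i.i.d. errors. Their Conditions (R3) and (R4) need not be assumed. Indexing the errors by all integers is only a convenience, since one can adjoin independent copies of $\xi_1$.

We use two standard limit theorems.

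- *Ergodic theorem.* If $V_t$ is a fixed integrable function of the $t$-th shift of an i.i.d. sequence, then $T^{-1}\sum_{t=1}^TV_t\to E(V_0)$ almost surely.
- *Martingale central limit theorem* (a special case of McLeish 1974, Theorem 2.3). Let $d_t$ be martingale differences with $T^{-1}E(\max_{t\le T}d_t^2)\to0$ and $T^{-1}\sum_{t=1}^Td_t^2\xrightarrow{p}\sigma^2>0$, where $\sigma^2$ is constant. Then $T^{-1/2}\sum_{t=1}^Td_t\xrightarrow{d}N(0,\sigma^2)$.

### A.2 The Proof of Theorem 1

Write $U_t\simeq V_t$ if $\sum_{t=1}^T(U_t-V_t)$ is bounded in $L^2$ uniformly in $T$. Telescoping gives

$$\Big\|\sum_{t=1}^T(V_{t-n}-V_t)\Big\|_2\le2|n|\sup_t\|V_t\|_2 .$$

So shifting the time index of a term that is bounded in $L^2$ preserves $\simeq$. The terms of an infinite series may be shifted separately if these bounds are summable. In Step 1 they are, because the $\psi_i$ decay geometrically.

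**Step 1: The latent series.** Shift each term so that its latest innovation is $\epsilon_t$. This gives $x_t\simeq M_t:=\Psi\epsilon_t$ and, on putting $h=j-i$,

$$x_tx_{t-k}=\sum_{i,j}\psi_i\psi_{j-k}\,\epsilon_{t-i}\epsilon_{t-j}\ \simeq\ \sum_{i,j}\psi_i\psi_{j-k}\,\epsilon_t\epsilon_{t-|j-i|}=\sigma_\epsilon^{-2}\sum_{h\in\mathbb Z}\gamma_{h-k}\,\epsilon_t\epsilon_{t-|h|}. \tag{A1}$$

Hence

$$x_tx_{t-k}-\gamma_k\simeq A_{t,k}:=\sigma_\epsilon^{-2}\Big\{\gamma_k(\epsilon_t^2-\sigma_\epsilon^2)+\sum_{h\ge1}(\gamma_{h-k}+\gamma_{h+k})\,\epsilon_t\epsilon_{t-h}\Big\}.$$

The terms in braces are mutually orthogonal, so

$$E(A_{t,j}A_{t,k})=(\eta-1)\gamma_j\gamma_k+\sum_{h\ge1}(\gamma_{h-j}+\gamma_{h+j})(\gamma_{h-k}+\gamma_{h+k}).$$

The summand is even in $h$ and equals $4\gamma_j\gamma_k$ at $h=0$. Its sum over all integers is twice the series in (6). Together with two direct evaluations, this gives

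$$E(A_{t,j}A_{t,k})=q_{jk},\qquad E(A_{t,k}M_t)=v_k,\qquad E(M_t^2)=\sigma_\epsilon^2\Psi^2. \tag{A2}$$

**Step 2: The errors.** Expand $Y_tY_{t-k}$ and shift $x_tw_{t-k}$ to $x_{t+k}w_t$:

$$Y_tY_{t-k}\simeq x_tx_{t-k}+\delta_{k0}m_2s_t^2+B_{t,k},$$

where

$$B_{t,k}=s_t(x_{t+k}+x_{t-k})\,\xi_t+s_ts_{t-k}\,(\xi_t\xi_{t-k}-\delta_{k0}m_2).$$

The variables $\xi_t,\ \xi_t^2-m_2,\ \xi_t\xi_{t-1},\dots,\xi_t\xi_{t-p}$ are centered, with variances $m_2,\ m_4-m_2^2,\ m_2^2,\dots,m_2^2$. They are uncorrelated, except that the first two have covariance $m_3$. Conditioning on $\mathcal E=\sigma(\epsilon_i:i\in\mathbb Z)$ therefore gives

$$E(B_{t,j}B_{t,k})=m_2E(s_0^2z_jz_k)+m_3E\{s_0^3(\delta_{j0}z_k+\delta_{k0}z_j)\}+\delta_{jk}\begin{cases}(m_4-m_2^2)E(s_0^4),&k=0,\\ m_2^2E(s_0^2s_k^2),&k\ge1.\end{cases}\tag{A3}$$

**Step 3: One martingale.** Define the latent and noise vectors

$$L_t=\big(M_t,\ (1+\kappa)A_{t,0}+2\kappa\mu M_t,\ A_{t,1},\dots,A_{t,p}\big)^\top,\qquad N_t=(w_t,B_{t,0},\dots,B_{t,p})^\top.$$

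By (5), Steps 1 and 2, and one further shift of $L_t$,

$$\big(Y_t,\ Y_t^2-c^{-2}\gamma_0^*,\ \dots,\ Y_tY_{t-p}-c^{-2}\gamma_p^*\big)^\top\simeq D_t:=L_{t+p}+N_t. \tag{A4}$$

Let the innovations run $p$ steps ahead of the errors, by setting $\mathcal F_t=\sigma(\epsilon_{i+p},\xi_i:i\le t)$. Then $D_t$ is $\mathcal F_t$-measurable, and

$$E(L_{t+p}\mid\mathcal F_{t-1})=0,\qquad E(N_t\mid\mathcal E,\xi_{t-1},\xi_{t-2},\dots)=0 .$$

Thus the $D_t$ are martingale differences. The second identity also shows that $N_t$ is orthogonal to the $\mathcal E$-measurable vector $L_{t+p}$. Consequently,

$$\Sigma:=\operatorname{Var}(D_t)=\operatorname{Var}(L_0)+\operatorname{Var}(N_0).$$

By (A2) and (A3), the block of $\Sigma$ for the last $p+1$ coordinates is exactly the right side of (7).

**Step 4: Centering at the sample mean.** A sum of $n$ consecutive $\epsilon_t$, or of $n$ consecutive $w_t$, has fourth moment $O(n^2)$, since products in which some index occurs only once have mean zero. By Minkowski's inequality and $\sum_i|\psi_i|<\infty$, an average of $n$ consecutive $Y_t$ is therefore $O(n^{-1/2})$ in $L^4$.

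Let $\bar Y$, $\bar Y'$ and $\bar Y''$ be the averages of $Y_t$ over $[1,T]$, $[k+1,T]$ and $[1,T-k]$. Then $c^{-1}(\widehat\mu^*-\mu^*)=\bar Y$, and

$$c^{-2}\widehat\gamma_k^*=\frac1{T-k}\sum_{t=k+1}^TY_tY_{t-k}-\bar Y(\bar Y'+\bar Y''-\bar Y).$$

The last term is $O(T^{-1})$ in $L^2$. So is the effect of replacing the first term by $T^{-1}\sum_{t=1}^TY_tY_{t-k}$. With (A4), we obtain

$$\sqrt T\begin{pmatrix}c^{-1}(\widehat\mu^*-\mu^*)\\ c^{-2}(\widehat g^*-g^*)\end{pmatrix}=\frac1{\sqrt T}\sum_{t=1}^TD_t+\rho_T,\qquad\|\rho_T\|_2=O(T^{-1/2}). \tag{A5}$$

The martingale term has covariance matrix $\Sigma$ for every $T$. Hence $T\operatorname{Var}(\widehat g^*)$ converges to the matrix in (7).

**Step 5: Normality.** Fix a vector $a$ and put $d_t=a^\top D_t$. We may assume $a^\top\Sigma a>0$, since otherwise $d_t=0$ almost surely.

The $d_t^2$ are uniformly integrable. Indeed, $w_t^4=(Y_t-x_t)^4$ is uniformly integrable by (C3), and $d_t^2$ is at most a constant times $|L_{t+p}|^2+s_t^4+\sum_{|k|\le p}(x_{t+k}^4+w_{t+k}^4)$. Thus $\Delta_K:=\sup_tE(d_t^2-K)^+\to0$ as $K\to\infty$. The bound $T^{-1}E(\max_{t\le T}d_t^2)\le K/T+\Delta_K$ gives the first hypothesis of the martingale central limit theorem.

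The second hypothesis is $T^{-1}\sum_td_t^2\xrightarrow{p}a^\top\Sigma a$. For i.i.d. errors this is the ergodic theorem. In general, $E(d_t^2\mid\mathcal E)$ involves the errors only through $m_2,m_3,m_4$, so the ergodic theorem gives $T^{-1}\sum_tE(d_t^2\mid\mathcal E)\to a^\top\Sigma a$. Given $\mathcal E$, the $d_t$ are $p$-dependent. Truncating $d_t^2$ at $K$ and bounding the conditional variance of the truncated average gives

$$E\Big|\frac1T\sum_{t=1}^T\{d_t^2-E(d_t^2\mid\mathcal E)\}\Big|\le K\sqrt{\frac{2p+1}{T}}+2\Delta_K .$$

Letting $T\to\infty$ and then $K\to\infty$ proves the second hypothesis.

By the Cramér–Wold device, $T^{-1/2}\sum_tD_t\xrightarrow{d}N(0,\Sigma)$. The theorem now follows from (A5). ∎

### A.3 The Proof of Theorem 2

By the ergodic theorem, the common limit in (9) is $(\mu,\gamma_0,\dots,\gamma_p)$. Since $\Gamma$ is invertible, so is $\widetilde\Gamma$ with probability tending to one, and the map defined by (2) is continuous at this limit. This proves part (1), using second moments only.

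For part (2), Theorem 1 gives $f(\widehat g^*)\xrightarrow{p}f(g^*)$, so $f(g^*)=\phi$ by part (1). Differentiability and Theorem 1 then give

$$\sqrt T(\widetilde\phi-\phi)=G\sqrt T(\widehat g^*-g^*)+o_p(1)\xrightarrow{d}N(0,GQG^\top).\qquad∎$$

### A.4 The Proof of Theorem 3

In both models,

$$(1+\kappa)(\widetilde\gamma_0-\gamma_0)=c^{-2}(\widehat\gamma_0^*-\gamma_0^*)-2\kappa\mu(\widetilde\mu-\mu)+O_p(T^{-1}).$$

Substitute (A5), noting that $\widetilde\mu-\mu=c^{-1}(\widehat\mu^*-\mu^*)$. The terms in $M_t$ cancel. The remaining martingale difference for $\widetilde\gamma_0$ is $A_{t+p,0}+(B_{t,0}-2\kappa\mu w_t)/(1+\kappa)$. Hence $\sqrt T(\widetilde g-g)$ is asymptotically centered normal with covariance matrix $(q_{jk})+\Omega$.

By (A1), $A_{t,k}=\sigma_\epsilon^{-2}\sum_{h}\gamma_{h-k}\epsilon_t\epsilon_{t-|h|}-\gamma_k$, an expression that is even in $k$. Model (1) gives $\gamma_n-\sum_j\phi_j\gamma_{n+j}=E(\epsilon_0x_n)=\sigma_\epsilon^2\psi_n$ for every integer $n$. Therefore, for $1\le k\le p$,

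$$A_{t,k}-\sum_{j=1}^p\phi_jA_{t,|k-j|}=\sum_h\psi_{h-k}\,\epsilon_t\epsilon_{t-|h|}=\epsilon_tx_{t-k}.$$

Taking covariances shows that $H(q_{jk})H^\top=\sigma_\epsilon^2\Gamma$. The theorem follows from (11) and Slutsky's lemma. ∎

### A.5 Comparison with the Printed Entries of $Q_2$

This subsection only translates (7) into the notation of ZY. Their constant $v_k$ equals $\sum_nE(x_0x_kx_n)=E(\epsilon_0^3)\Psi\sum_i\psi_i\psi_{i+k}$, which is our $v_k$. Also, $\sum_h\gamma_h=\sigma_\epsilon^2\Psi^2$.

Under (4), put $s_0=\mu+x_0$, $m_2=\kappa$ and $\nu=m_4-\kappa^2$. The last three terms of $c^{-4}Q_{00}$ become

$$(4\kappa+4m_3+\nu)E(x_0^4)+4\mu(2\kappa+3m_3+\nu)E(x_0^3)+\mu^2(4\kappa+12m_3+6\nu)\gamma_0+\mu^4\nu .$$

The last two terms of $c^{-4}Q_{0k}$ become

$$(2\kappa+m_3)E(x_0^3z_k)+\mu(4\kappa+3m_3)E(x_0^2z_k)+\mu^2(4\kappa+6m_3)\gamma_k .$$

Now use $E(u_t^2)=1+\kappa$, $E(u_t^3)=1+3\kappa+m_3$ and $E(u_t^4)=1+6\kappa+4m_3+m_4$. The resulting entries are $q_{200}^*$ and $q_{20p}^*$ in Theorem 4 of ZY, where $q_p$ and $v_{0p}$ are read as $q_{0p}$ and $v_p$. Their other two formulas, $q_{2pr}^*$ and $q_{2pp}^*$, should be replaced by (8).
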